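\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\onorm}[1]{\lVert#1\rVert_{\Omega}}
\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\upshape}

\begin{document}
\title{Stable Phase Retrieval of Separated, Sparse, Multivariate Signals from Few Fixed Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Phase Retrieval from Few Fixed Lines}
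\institute{}
\maketitle

\begin{abstract}
  Under mild assumptions, a sparse signal is determined by its exact Fourier intensity on a few lines that are chosen to suit the signal.
  We ask for lines that are fixed in advance, serve all signals, and tolerate noise.
  In every fixed dimension and for every $\alpha>0$, we give an explicit set of $(\log N)^{\cO(\log\log N)}$ rational lines with the following property.
  If the distinct differences between $N$ point sources in the unit cube are at least $\Delta$ apart, then $\cO(N^{2+\alpha}/\Delta)$ noisy, equispaced samples per line yield the autocorrelation in polynomial time and with polynomial noise amplification.
  If the sources are moreover collision-free, the moduli of their coefficients are separated from each other and from zero, and the noise is below an inverse-polynomial threshold, then the signal itself is recovered up to the inevitable ambiguities.
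  The key is a projection theorem.
  After a small fraction of an arbitrary $n$-point set is discarded, the projection onto a typical one of $(\log n)^{\cO(\log\log n)}$ fixed directions shrinks no distance by more than a factor $\cO(n^{1+\alpha})$.
  The exponent cannot be lowered below one, however many directions are used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Detectors in crystallography and optics record the modulus of a Fourier transform but not its phase \cite{Mil90}.
The object behind such data often consists of a few copies of a known structure $\nu$, and is then described by the complex measure
\begin{equation*}
  \mu \coloneqq \sum_{j=1}^N c_j\,\nu(\cdot-T_j)
\end{equation*}
with unknown coefficients $c_j$ and unknown locations $T_j\in\BR^D$, which are not confined to a grid.
Finding these parameters from samples of $\abs{\hat\mu}$ is known as super-resolution phase retrieval \cite{BKR19}.

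Beinert and Rezaei \cite{BR23} showed that the Fourier domain need not be sampled in full.
If the coordinates of the $T_j$ are collision-free and the $\abs{c_j}$ are distinct, then $\cO(N^2)$ exact samples on each of $2D-1$ lines suffice.
Their lines depend on the signal: they are either chosen adaptively or, in the plane, have to avoid a null set determined by $\mu$.
Their reconstruction rests on Prony's method, and they leave open the design of a stable algorithm for samples on lines.

We solve this problem in its uniform version, where one set of lines has to serve all signals.
For a single signal, a random line keeps the projected differences $T_j-T_k$ apart with high probability.
Once the lines are fixed, however, there are signals whose differences collide on every one of them.

\paragraph{Methodology and Relation to the Literature}

The intensity on a line is the Fourier transform of a projection of the autocorrelation, which has up to $n\approx N^2$ atoms.
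We therefore have to understand how a few fixed projections act on an arbitrary $n$-point set.
For exact data, the question goes back to R\'enyi \cite{Ren52} and Heppes \cite{Hep56}, who need $n+1$ directions in the plane.
Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y, and \v{S}kovro\v{n} \cite{MPS08} reduce this number to $\cO(\log n\log\log n)$ for generic directions; see \cite{LS26} for recent work in higher dimensions.
Genericity, however, gives no bound on the effect of noise.
Dym et al.\ \cite{DWT25} prove polynomial stability bounds for unweighted point clouds, without any separation, using about $Dn^2$ directions.
The Fourier sampling schemes along lines in \cite{PW13,DDP17} get by with few lines by letting the admissible directions depend on the signal.
To our knowledge, no uniform guarantee with polynomial noise amplification was known for $n^{o(1)}$ lines, even if the phases are available.

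Our slopes are built from fractions with $\cO(\log n)$ digits, of which only $\cO(\log\log n)$ are non-zero.
Each digit governs the projection at one scale.
The neighbourhood of a point can split up strongly only at a limited number of scales, and non-zero digits at random positions are unlikely to fall on these alone.
At any other scale, a random digit pulls a colliding pair apart.
This last step is a local form of Kaufman's counting argument \cite{Kau68}, and applying such an argument scale by scale is in the spirit of Hochman and Shmerkin \cite{HS12}.
Bounding the probability with which each point is discarded is an idea from metric Ramsey theory \cite{MN07}, and the outcome is a real, off-grid analogue of a lossless expander \cite{GUV09}.
Accordingly, our decoder is modelled on the $\ell^1$ analysis of expanders \cite{BGI08} and on sequential sparse matching pursuit \cite{BI09}.
The final passage from the autocorrelation to the signal is a quantitative version of the procedure of Beinert and Plonka \cite{BP17}.

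\paragraph{Contribution}

Theorem~\ref{thm:proj} shows that $(\log n)^{\cO(\log\log n)}$ explicit directions keep an arbitrary $n$-point set apart almost as well as any set of directions can.
From this we derive Theorem~\ref{thm:main}.
In fixed dimension, $(\log N)^{\cO(\log\log N)}$ lines with $M=\cO(N^{2+\alpha}/\Delta)$ samples each allow stable recovery of every $\Delta$-separated autocorrelation in polynomial time.
The noise, measured after division by $\abs{\hat\nu}^2$, is amplified by $\cO(\sqrt M)$.
Under quantitative forms of collision-freeness and of distinct moduli, and for small enough noise, the signal is recovered too.
The lines depend neither on the signal, nor on $\Delta$, nor on the noise level.
Polylogarithmically many lines suffice at the price of a slightly superpolynomial $M$, and logarithmically many are necessary to recover all autocorrelations.

\paragraph{Outline}

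We fix the notation in \S~\ref{sec:prelim} and state the noisy problem in \S~\ref{sec:problem}.
The projection theorem is proved for the plane in \S~\ref{sec:plane} and for $\BR^D$ in \S~\ref{sec:space}.
Section~\ref{sec:stable} contains the recovery guarantee with the algorithms, and \S~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The dimension $D\ge2$ is fixed.
We write $\norm{\cdot}$ for the maximum norm on $\BR^D$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the $\ell^1$ and Euclidean norms, $\#P$ for the cardinality of $P$, and $\log$ for the binary logarithm.
A set is \emph{$\Delta$-separated} if its elements have mutual distance at least $\Delta$ in the maximum norm.
The Fourier transform of a finite measure is $\hat\mu(\omega)\coloneqq\int\e^{-\I\ip{\omega}{x}}\,\mathrm d\mu(x)$.
Probabilities refer to the uniform distribution on a finite set.
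Running times count operations with real numbers, including evaluations of elementary functions.

\subsection{The Fej\'er Kernel}

For an integer $M\ge2$, let
\begin{equation*}
  F(\varphi)\coloneqq\sum_{m=-M}^M\Bigl(1-\frac{\abs m}{M+1}\Bigr)\e^{\I m\varphi}
  =\frac{\sin^2((M+1)\varphi/2)}{(M+1)\sin^2(\varphi/2)},
\end{equation*}
and let $\Phi$ consist of $2M+1$ equispaced points on the circle $\BR/2\pi\BZ$.
For trigonometric polynomials of degree at most $M$, the Fourier coefficients and the $L^2$ norm can be computed exactly by averaging over $\Phi$.
Using the sum for $\abs\varphi\le1/M$ and the quotient otherwise, we see that $F(\varphi)+\abs{F'(\varphi)}/M=\cO(M(1+M\abs\varphi)^{-2})$ for $\abs\varphi\le\pi$.
Hence, for all $a\in\BR$ and $\lambda\ge0$,
\begin{equation}
  \label{eq:fejer}
  \frac1{\#\Phi}\sum_{\substack{\varphi\in\Phi\\ \operatorname{dist}(\varphi,a)\ge\lambda/M}}
  \Bigl(F(\varphi-a)+\frac{\abs{F'(\varphi-a)}}{M}\Bigr)
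  =\cO\Bigl(\frac1{1+\lambda}\Bigr),
\end{equation}
where the constant is absolute and the distance is taken on the circle.

\section{The Phase Retrieval Problem}
\label{sec:problem}

We consider signals
\begin{equation}
  \label{eq:signal}
  \mu=\nu*\sum_{j=1}^Nc_j\,\delta_{T_j},
  \qquad T_j\in[0,1]^D\text{ distinct},\quad 0<\abs{c_j}\le1,
\end{equation}
where $\nu$ is known and $\hat\nu$ has no zeros.
Put $\fT\coloneqq[T_1,\dots,T_N]$ and $\fC\coloneqq[c_1,\dots,c_N]$.
The \emph{normalized intensity} is the Fourier transform of the \emph{autocorrelation} $\rho$:
\begin{equation*}
  E(\omega)\coloneqq\frac{\abs{\hat\mu(\omega)}^2}{\abs{\hat\nu(\omega)}^2}=\hat\rho(\omega),
  \qquad
  \rho\coloneqq\sum_{j,k=1}^Nc_j\bar c_k\,\delta_{T_j-T_k}.
\end{equation*}
The measure $\rho$ is supported in $[-1,1]^D$.
Its number of atoms and its total variation are at most $N^2$.
It does not change under a global phase factor, a common shift of $\fT$, or the conjugated reflection $(T_j,c_j)\mapsto(-T_j,\bar c_j)$.
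Following \cite{BR23}, we call these the \emph{inevitable ambiguities}.

Given a finite set $\Theta\subset\BR^D$ of directions and $h\coloneqq1/(2D)$, our data are numbers $\tilde E(hm\theta)$ with
\begin{equation}
  \label{eq:data}
  \abs{\tilde E(hm\theta)-E(hm\theta)}\le\varepsilon,
  \qquad\theta\in\Theta,\quad m=-M,\dots,M.
\end{equation}
Apart from this bound, the noise is arbitrary.

\begin{definition}[Separation]
  The family $\fT$ is \emph{$\Delta$-resolved} if the set $\{T_j-T_k:1\le j,k\le N\}$ is $\Delta$-separated.
  It is \emph{collision-free} if the differences with $j\ne k$ are pairwise distinct.
  The family $\fC$ is \emph{$\kappa$-distinct} if any two of the numbers $0,\abs{c_1},\dots,\abs{c_N}$ differ by at least $\kappa$.
\end{definition}

A $\Delta$-resolved family may have repeated differences, and every family is $\Delta$-resolved for some $\Delta>0$.
The property that we need from the directions is the following.

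\begin{definition}[Separating Directions]
  A finite set $\Theta\subset\BR^D$ is \emph{$(n,\sigma,\eta)$-separating} if, for every $P\subset\BR^D$ with $\#P\le n$, there are sets $B_\theta\subset P$, $\theta\in\Theta$, such that
  \begin{equation*}
    \abs{\ip{\theta}{p-p'}}\ge\sigma\,\norm{p-p'}
    \quad\text{for all }\theta\in\Theta\text{ and }p,p'\in P\setminus B_\theta,
  \end{equation*}
  and $\Pr_\theta[p\in B_\theta]\le\eta$ for every $p\in P$.
\end{definition}

No separation of $P$ is assumed here.

\section{Separating Slopes in the Plane}
\label{sec:plane}

Let $S=S(q,L,r)$ be the set of all fractions
\begin{equation*}
  s=\sum_{\ell=1}^Lb_\ell\,q^{-\ell},\qquad b_\ell\in\{0,\dots,q-1\},
\end{equation*}
with exactly $r$ non-zero digits.
Then $\#S=\binom Lr(q-1)^r\le(Lq)^r$.
We call $\ell$ a \emph{level}, and an \emph{active} level of $s$ if $b_\ell\ne0$.
The truncation of $s$ after $\ell$ digits is denoted by $s_\ell$, so that $s_0=0$ and $0\le s-s_\ell<q^{-\ell}$.

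\begin{proposition}[Sparse Slopes]
  \label{prop:plane}
  Let $n,A\ge2$, $q\ge6$, and $1\le t<r\le L$ be integers with $H\coloneqq\lfloor\log n/\log A\rfloor\le L-t$, and put $\Lambda\coloneqq\lceil L\log q\rceil$.
  For every family $(x_p,y_p)_{p\in P}$ of at most $n$ not necessarily distinct points in $\BR^2$, there are sets $B_s\subset P$, $s\in S$, such that
  \begin{equation}
    \label{eq:plane}
    \abs{y_p-y_{p'}+s(x_p-x_{p'})}\ge q^{-L}\,\abs{x_p-x_{p'}}
    \quad\text{for all }p,p'\in P\setminus B_s,
  \end{equation}
  and such that every $p\in P$ satisfies
  \begin{equation}
    \label{eq:eta0}
    \Pr_s[p\in B_s]\le\eta_0\coloneqq
    \binom rt\Bigl[\Lambda\Bigl(\frac H{L-t}\Bigr)^{r-t}+9q\Bigl(\frac{60A}{q-1}\Bigr)^t\Bigr]\log n.
  \end{equation}
\end{proposition}

\begin{proof}
  For $s\in S$, write $f_\ell(p)\coloneqq y_p+s_\ell\,x_p$.
  A \emph{scale} is a number $w\in2^{\BZ}$.
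  The \emph{strips} of scale $w$ are the sets $\{p\in P:iw/q\le x_p<(i+1)w/q\}$ with $i\in\BZ$.
  Let $I_w(p)$ be the strip containing $p$; it increases with $w$.
  Since $0\le s_\ell-s_{\ell-1}<q^{1-\ell}$, any two points $u,u'$ in the same strip of scale $w$ satisfy
  \begin{equation}
    \label{eq:drift}
    \bigl\lvert\bigl(f_\ell(u)-f_\ell(u')\bigr)-\bigl(f_{\ell-1}(u)-f_{\ell-1}(u')\bigr)\bigr\rvert\le wq^{-\ell}.
  \end{equation}
  We define $B_s$ by two rules and then verify \eqref{eq:plane}.

  \smallskip\noindent\emph{Step 1: Busy levels.}
  For a point $p$ and a scale $w$, put
  \begin{align*}
    W_\ell(p,w)&\coloneqq\{u\in I_w(p):\abs{f_\ell(u)-f_\ell(p)}\le5wq^{-\ell}\}, && 0\le\ell\le L,\\
    V_\ell(p,w)&\coloneqq\{u\in I_w(p):\abs{f_{\ell-1}(u)-f_{\ell-1}(p)}\le6wq^{-\ell}\}, && 1\le\ell\le L.
  \end{align*}
  By \eqref{eq:drift}, we have $p\in W_\ell\subset V_\ell\subset W_{\ell-1}$.
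  We call the level $\ell$ \emph{busy} for $(p,w)$ if $\#W_{\ell-1}>A\,\#V_\ell$.
  Because the sets are nested, at most $H$ levels are busy.
  Crucially, whether $\ell$ is busy depends on $s$ only through $s_{\ell-1}$.

  The first rule puts $p$ into $B_s$ if, for some scale $w$, at least $r-t$ active levels of $s$ are busy for $(p,w)$.

  Fix $p$, $w$, and the ordered list of values of the $r$ non-zero digits.
  If $s$ has $r-t$ busy active levels, we describe it by the ranks of these levels among all busy levels and by the positions of the other $t$ active levels.
  This description determines $s$.
  Indeed, once $s_{\ell-1}$ is known, we know whether $\ell$ is busy and, if so, its rank.
  We thus know whether $\ell$ is active, and hence we know $s_\ell$.
  The probability of having at least $r-t$ busy active levels is therefore at most
  \begin{equation*}
    \frac{\binom H{r-t}\binom Lt}{\binom Lr}
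    =\binom rt\frac{\binom H{r-t}}{\binom{L-t}{r-t}}
    \le\binom rt\Bigl(\frac H{L-t}\Bigr)^{r-t}.
  \end{equation*}

  Next we count the relevant scales.
  The set $W_0(p,w)=\{u\in I_w(p):\abs{y_u-y_p}\le5w\}$ is independent of $s$ and increases with $w$.
  Let $w'\coloneqq2^{-\Lambda}w\le wq^{-L}$.
  Every $u\in W_0(p,w')$ satisfies $\abs{f_{\ell-1}(u)-f_{\ell-1}(p)}\le5w'+w'/q\le6wq^{-\ell}$, so $W_0(p,w')\subset V_\ell(p,w)$ for all $\ell$.
  A busy level for $(p,w)$ thus forces
  \begin{equation*}
    \#W_0(p,w)>2\,\#W_0(p,2^{-\Lambda}w).
  \end{equation*}
  In each residue class of $\log w$ modulo $\Lambda$, this holds for at most $\log n$ scales.
  A union bound over these at most $\Lambda\log n$ scales gives the first term in \eqref{eq:eta0}.

  \smallskip\noindent\emph{Step 2: Hits.}
  We call a scale $w$ \emph{light} for $p$ if
  \begin{equation*}
    2\,\#\{u\in P:\abs{x_u-x_p}\le w/4\}\le\#\{u\in P:\abs{x_u-x_p}\le2w\}.
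  \end{equation*}
  The same doubling argument shows that $p$ has at most $3\log n$ light scales.
  For a strip $I$ of scale $w$, let $I^*\coloneqq\{u\in I:w/2<\abs{x_u-x_p}\le w\}$.
  This set is non-empty for at most $2q+1\le3q$ strips.
  We call the level $\ell$ a \emph{hit} for $(p,w,I)$ if there is a witness $u\in I^*$ such that $\ell$ is not busy for $(u,w)$ and
  \begin{equation*}
    \abs{f_\ell(u)-f_\ell(p)}\le2wq^{-\ell}.
  \end{equation*}
  Whether $\ell$ is a hit depends on $s$ only through $s_\ell$.

  The second rule puts $p$ into $B_s$ if, for some light scale $w$ and some strip $I$ of this scale, at least $t$ active levels of $s$ are hits for $(p,w,I)$.

  We claim that, for given $s_{\ell-1}$, at most $60A$ values of $b_\ell$ produce a hit.
  Abbreviate $f\coloneqq f_{\ell-1}$ and $a\coloneqq wq^{-\ell}$, and let
  \begin{align*}
    Z&\coloneqq\{z\in I^*:\ell\text{ is not busy for }(z,w),\ \abs{f(z)-f(p)}\le2qa\},\\
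    J&\coloneqq\{u\in I:\abs{f(u)-f(p)}\le3qa\}.
  \end{align*}
  Neither set depends on $b_\ell$.
  Every witness $u$ lies in $Z$, because $\abs{f(u)-f(p)}\le2a+b_\ell a\le2qa$.
  For $z\in Z$, the triangle inequality and $q\ge6$ give
  \begin{equation*}
    V_\ell(z,w)\subset J\subset W_{\ell-1}(z,w).
  \end{equation*}
  As $\ell$ is not busy for $(z,w)$, it follows that $\#V_\ell(z,w)\ge\#J/A$.
  Choose a maximal subset $Z_0\subset Z$ whose values under $f$ are pairwise more than $12a$ apart.
  The sets $V_\ell(z,w)$ with $z\in Z_0$ are disjoint subsets of $J$, so $\#Z_0\le A$.
  For a witness $u$, maximality yields $z\in Z_0$ with $\abs{f(u)-f(z)}\le12a$.
  Then $\abs{f_\ell(u)-f_\ell(z)}\le13a$ by \eqref{eq:drift}, and hence
  \begin{equation*}
    \abs{f(z)-f(p)+b_\ell\,q^{-\ell}(x_z-x_p)}=\abs{f_\ell(z)-f_\ell(p)}\le15a.
  \end{equation*}
  Since $q^{-\ell}\abs{x_z-x_p}>a/2$, each $z\in Z_0$ admits at most $60$ such integers $b_\ell$.
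  This proves the claim.

  Given the set of active levels, the non-zero digits are independent and uniform on $\{1,\dots,q-1\}$.
  Revealing them in order, we see that $t$ prescribed active levels are all hits with probability at most $(60A/(q-1))^t$.
  A union bound over the $\binom rt$ choices of levels and the at most $9q\log n$ choices of $(w,I)$ gives the second term in \eqref{eq:eta0}.

  \smallskip\noindent\emph{Step 3: Every collision is covered.}
  Suppose that $p,p'\in P$ violate the inequality in \eqref{eq:plane}.
  Then $x_p\ne x_{p'}$, and there is a scale $w$ with $w/2<\abs{x_p-x_{p'}}\le w$.
  The closed intervals of radius $w/4$ around $x_p$ and $x_{p'}$ are disjoint, and both lie within distance $2w$ of either centre.
  So $w$ is light for one of the two points, say for $p$.
  Let $I\coloneqq I_w(p')$.
  Then $p'\in I^*$, and for every level $\ell$,
  \begin{equation*}
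    \abs{f_\ell(p')-f_\ell(p)}\le\bigl(q^{-L}+(s-s_\ell)\bigr)\,\abs{x_p-x_{p'}}\le2wq^{-\ell}.
  \end{equation*}
  Thus every level is busy for $(p',w)$ or is a hit for $(p,w,I)$.
  Among the $r$ active levels, at least $r-t$ are of the first kind or at least $t$ are of the second kind.
  Hence $p'\in B_s$ or $p\in B_s$.
  \qed
\end{proof}

\section{Separating Directions in the Real Space}
\label{sec:space}

In $\BR^D$, we use the $(2\,\#S)^{D-1}$ directions
\begin{equation}
  \label{eq:theta}
  \Theta\coloneqq\bigl\{\bigl(\pm(1+s^{(1)}),\dots,\pm(1+s^{(D-1)}),1\bigr):s^{(1)},\dots,s^{(D-1)}\in S(q,L,r)\bigr\},
\end{equation}
where the signs are chosen independently.
For all parameters and all $u\in\BR^D$,
\begin{equation}
  \label{eq:spread}
  \max_{\theta\in\Theta}\abs{\ip\theta u}\le2D\,\norm u
  \qquad\text{and}\qquad
  \Pr_\theta\bigl[\abs{\ip\theta u}\ge\norm u\bigr]\ge\tfrac12.
\end{equation}
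For the second bound, let $\abs{u_d}=\norm u$.
Pair the directions by flipping the $d$th sign if $d<D$, and by flipping all $D-1$ signs if $d=D$.
In each pair, at least one direction satisfies $\abs{\ip\theta u}\ge\abs{u_d}$.

\begin{theorem}[Projection Theorem]
  \label{thm:proj}
  Let $D\ge2$ and $\alpha,\eta\in(0,1)$.
  There is $C=C(D,\alpha,\eta)$ such that, for every $n\ge4$, the set $\Theta$ in \eqref{eq:theta} is $(n,\sigma,\eta)$-separating with either of the following bounds, depending on the choice of $q,L,r$:
  \begin{enumerate}[(a)]
  \item $\#\Theta\le(\log n)^{C\log\log n}$ and $1/\sigma\le Cn^{1+\alpha}$;
  \item $\#\Theta\le(\log n)^{C}$ and $1/\sigma\le2^{C(\log n)^{1+\alpha}}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $P\subset\BR^D$ with $\#P\le n$, and let $d<D$.
  Fix all signs and all slopes except $s^{(d)}$.
  Then $\ip\theta p=y_p+s^{(d)}x_p$, where $x_p=\pm p_d$ and $y_p$ does not depend on $s^{(d)}$.
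  Proposition~\ref{prop:plane} yields exceptional sets $B^d_\theta$.
  Their union $B_\theta\coloneqq\bigcup_{d<D}B_\theta^d$ contains a given point with probability at most $(D-1)\eta_0$.
  For $p,p'\notin B_\theta$ and $u\coloneqq p-p'$, we have $\abs{u_d}\le q^L\abs{\ip\theta u}$ for all $d<D$, and therefore
  \begin{equation*}
    \abs{u_D}\le\abs{\ip\theta u}+2\sum_{d<D}\abs{u_d}\le2Dq^L\abs{\ip\theta u}.
  \end{equation*}
  So we can take $\sigma\coloneqq q^{-L}/(2D)$.
  It remains to choose parameters with $\eta_0\le\eta/D$.

  (a) Put $\beta\coloneqq\alpha/4$.
  Fix integers $K,A\ge2$ with $\e K(1+\beta)^{1-K}\le1/2$ and $A^\beta\ge361K$.
  Set
  \begin{equation*}
    q\coloneqq360KA+1\le A^{1+\beta},\qquad r\coloneqq Kt,\qquad L\coloneqq\lceil(1+\beta)H\rceil+r.
  \end{equation*}
  Then $\binom rt\le(\e K)^t$, $H/(L-t)\le1/(1+\beta)$, and $60A/(q-1)=1/(6K)$.
  Consequently,
  \begin{equation*}
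    \eta_0\le(\Lambda+9q)\,2^{-t}\log n=\cO\bigl((\log n+t)\,2^{-t}\log n\bigr).
  \end{equation*}
  This is at most $\eta/D$ for $t\coloneqq\lceil2\log\log n\rceil+t_0$ with a large constant $t_0$.
  Now $r=\cO(\log\log n)$ and $Lq=\cO(\log n)$, which gives the bound on $\#\Theta$.
  Moreover, $q^L\le n^{(1+\beta)^2}q^{r+1}=\cO(n^{1+\alpha})$.

  (b) With a large constant $C_0$, set $A\coloneqq t\coloneqq2$ and
  \begin{equation*}
    r\coloneqq2+\lceil8/\alpha\rceil,\qquad q\coloneqq\lceil C_0\log n\rceil,\qquad L\coloneqq r+\lceil C_0(\log n)^{1+\alpha/2}\rceil.
  \end{equation*}
  Then $(H/(L-t))^{r-t}\le C_0^{-8}(\log n)^{-4}$ and $\Lambda\log n=\cO(C_0^2(\log n)^4)$, while the second term in \eqref{eq:eta0} is $\cO(1/C_0)$.
  The implied constants depend only on $\alpha$, so $\eta_0\le\eta/D$ for large $C_0$.
  Finally, $(Lq)^r=(\log n)^{\cO(1)}$ and $L\log q=\cO((\log n)^{1+\alpha})$.
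  \qed
\end{proof}

\begin{remark}[Sharpness of the Exponent]
  Let $P$ be a regular $n$-gon in a coordinate plane, and let $\norm\theta\le2$.
  The component of $\theta$ in this plane is zero or makes an angle of at most $\pi/(2n)$ with a symmetry axis of $P$.
  The reflection in this axis pairs up at least $n-2$ vertices, and each pair satisfies $\abs{\ip\theta{p-p'}}\le2\pi\norm{p-p'}/n$.
  For $n>4$, every $(n,\sigma,1/4)$-separating set of such directions therefore has $1/\sigma\ge n/(2\pi)$, whatever its size.
\end{remark}

\section{Stable Phase Retrieval on the Real Space}
\label{sec:stable}

\begin{theorem}[Stable Phase Retrieval]
  \label{thm:main}
  Let $D\ge2$ and $\alpha\in(0,1)$.
  There is $C=C(D,\alpha)$ such that, for every $N\ge3$, there are a set $\Theta$ of the form \eqref{eq:theta} and a number $M_0\ge2$ with either of the bounds
  \begin{enumerate}[(a)]
  \item $\#\Theta\le(\log N)^{C\log\log N}$ and $M_0\le CN^{2+\alpha}$,
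  \item $\#\Theta\le(\log N)^C$ and $M_0\le2^{C(\log N)^{1+\alpha}}$,
  \end{enumerate}
  as desired, and with the following property.
  Let $\Delta,\varepsilon\in(0,1]$ and $M\coloneqq\lceil M_0/\Delta\rceil$.
  Let $\mu$ be any signal of the form \eqref{eq:signal} with $\Delta$-resolved $\fT$, and let the data satisfy \eqref{eq:data}.
  \begin{enumerate}[(i)]
  \item Algorithm~\ref{alg:auto} returns a measure $\rho'$ with $\cO(N^2)$ atoms such that
    \begin{equation*}
      \abs{\hat\rho'(\omega)-E(\omega)}\le C\sqrt M\,\varepsilon
      \qquad\text{for all }\omega\in\BR^D\text{ with }\norm\omega_1\le M.
    \end{equation*}
  \item If in addition $\fT$ is collision-free, $\fC$ is $\kappa$-distinct, and $C\sqrt M\varepsilon\le\kappa^2\Delta$, then Algorithm~\ref{alg:signal} returns $\fT'$ and $\fC'$ such that, up to ordering and inevitable ambiguities,
    \begin{equation*}
      \max_j\norm{T_j'-T_j}\le\frac{C\varepsilon}{\kappa^2\sqrt M}
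      \qquad\text{and}\qquad
      \max_j\abs{c_j'-c_j}\le\frac{C\sqrt M\,\varepsilon}{\kappa^2}.
    \end{equation*}
  \end{enumerate}
  For fixed $D$ and $\alpha$, the running time is polynomial in $N$, $M$, and $1/\varepsilon$.
\end{theorem}

We first show that errors at different atoms leave almost disjoint traces in the data.
This allows a local search for the autocorrelation, from which we finally read off the signal.

\subsection{Almost Disjoint Traces}

Put $n_1\coloneqq(2^D+1)N^2$ and $n\coloneqq2n_1$.
Let $\fM$ be the class of complex measures on $[-1,1]^D$ whose support has at most $n_1$ points and is $\Delta/4$-separated.

Given $\rho,\rho'\in\fM$, we pair an atom of $\rho$ with an atom of $\rho'$ if their distance is less than $\Delta/8$.
Each atom has at most one partner.
A \emph{group} is such a pair or an atom without partner.
Atoms in different groups are at least $\Delta/8$ apart.
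We write
\begin{equation*}
  \rho-\rho'=\sum_g\rho_g,\qquad\rho_g=\gamma_g\,\delta_{\tau_g}-\gamma_g'\,\delta_{\tau_g'},
\end{equation*}
where, for an atom without partner, $\tau_g=\tau_g'$ and one coefficient is zero.
The discrepancy between the two measures is
\begin{equation*}
  d(\rho,\rho')\coloneqq\sum_gd_g,
  \qquad
  d_g\coloneqq\abs{\gamma_g-\gamma_g'}+\abs{\gamma_g}\min\{1,M\norm{\tau_g-\tau_g'}\}.
\end{equation*}
From $\rho_g=(\gamma_g-\gamma_g')\,\delta_{\tau_g'}+\gamma_g(\delta_{\tau_g}-\delta_{\tau_g'})$, we obtain
\begin{equation}
  \label{eq:ball}
  \abs{\hat\rho(\omega)-\hat\rho'(\omega)}\le2\,d(\rho,\rho')\qquad\text{for }\norm\omega_1\le M.
\end{equation}

Let $\Omega\coloneqq\Theta\times\Phi$, and let $\onorm v$ be the mean of $\abs v$ over $\Omega$.
The smoothed projections of a measure are
\begin{equation*}
  \cA\rho(\theta,\varphi)
  \coloneqq\sum_{m=-M}^M\Bigl(1-\frac{\abs m}{M+1}\Bigr)\hat\rho(hm\theta)\,\e^{\I m\varphi}
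  =\int F(\varphi-h\ip\theta\tau)\,\mathrm d\rho(\tau).
\end{equation*}
Let $Y$ be the same sum with the data $\tilde E$ in place of $\hat\rho$.
For the true autocorrelation, \eqref{eq:data} and Parseval's identity give
\begin{equation}
  \label{eq:noise}
  \onorm{Y-\cA\rho}\le\sqrt{2M+1}\,\varepsilon.
\end{equation}

\begin{lemma}[Almost Disjoint Traces]
  \label{lem:traces}
  There are $c_1,C_1>0$, $\eta\in(0,1)$, and $\lambda\ge1$, depending only on $D$, with the following property.
  Let $\Theta$ in \eqref{eq:theta} be $(n,\sigma,\eta)$-separating with $\sigma\le1$, and let $M\ge16\lambda/(h\sigma\Delta)$.
  For all $\rho,\rho'\in\fM$, there are pairwise disjoint sets $\Omega_g\subset\Omega$ such that $v_g\coloneqq\cA\rho_g$ and $\tilde v_g\coloneqq v_g1_{\Omega_g}$ satisfy
  \begin{equation}
    \label{eq:traces}
    c_1d_g\le\onorm{v_g}\le C_1d_g
    \qquad\text{and}\qquad
    \onorm{v_g-\tilde v_g}\le\tfrac18\onorm{v_g}.
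  \end{equation}
  In particular, $\onorm{\cA\rho-\cA\rho'}\ge\frac34c_1\,d(\rho,\rho')$.
\end{lemma}

\begin{proof}
  Fix a group and drop its index from $\gamma,\gamma',\tau,\tau'$.
  Put $a\coloneqq h\ip\theta\tau$ and $a'\coloneqq h\ip\theta{\tau'}$.
  By \eqref{eq:spread}, we have $a,a'\in[-1,1]$ and $\abs{a-a'}\le\norm{\tau-\tau'}$.
  In particular, distances between projected atoms are the same on the line and on the circle.
  Further,
  \begin{equation*}
    v_g(\theta,\varphi)=(\gamma-\gamma')\,F(\varphi-a')+\gamma\,\bigl(F(\varphi-a)-F(\varphi-a')\bigr).
  \end{equation*}
  For every $\theta$ and every $\lambda\ge0$, we claim that
  \begin{equation}
    \label{eq:tail}
    \frac1{\#\Phi}\sum_{\operatorname{dist}(\varphi,\{a,a'\})\ge\lambda/M}\abs{v_g(\theta,\varphi)}\le\frac{C_1d_g}{1+\lambda}.
  \end{equation}
  If $M\norm{\tau-\tau'}\ge1$, we apply \eqref{eq:fejer} to each term.
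  Otherwise, we write the difference of the kernels as an integral of $F'$ over an interval of length $\abs{a-a'}<1/M$, and apply \eqref{eq:fejer} with $\max\{\lambda-1,0\}$.
  The case $\lambda=0$ gives $\onorm{v_g}\le C_1d_g$.

  For the lower bound, the mean of $\abs{v_g(\theta,\cdot)}$ over $\Phi$ dominates each Fourier coefficient.
  It is thus at least $X/2$, where
  \begin{equation*}
    X\coloneqq\max_{0\le m\le M/2}\abs{\gamma\,\e^{-\I ma}-\gamma'\e^{-\I ma'}}.
  \end{equation*}
  The choice $m=0$ gives $\abs{\gamma-\gamma'}\le X$, and hence $\abs\gamma\,\abs{\e^{\I m(a-a')}-1}\le2X$ for all $m\le M/2$.
  If $a\ne a'$, take $m\coloneqq\min\{\lfloor M/2\rfloor,\lfloor2/\abs{a-a'}\rfloor\}$.
  Then $\min\{1,M\abs{a-a'}/3\}\le m\abs{a-a'}\le2$, so that
  \begin{equation*}
    \abs\gamma\min\{1,M\abs{a-a'}/3\}\le\pi X.
  \end{equation*}
  By \eqref{eq:spread}, at least half of the directions satisfy $\abs{a-a'}\ge h\norm{\tau-\tau'}$.
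  This proves $\onorm{v_g}\ge c_1d_g$.

  Now fix $\eta$ and $\lambda$ such that $C_1(2\eta+1/(1+\lambda))\le c_1/8$.
  Let $B_\theta$ be the exceptional sets for the union of the two supports.
  Define $\Omega_g$ as the set of all $(\theta,\varphi)$ with $\tau,\tau'\notin B_\theta$ and $\operatorname{dist}(\varphi,\{a,a'\})<\lambda/M$.
  Non-exceptional atoms of different groups have projections at least $h\sigma\Delta/8\ge2\lambda/M$ apart, so the $\Omega_g$ are disjoint.
  A group meets $B_\theta$ with probability at most $2\eta$.
  Hence \eqref{eq:tail} gives $\onorm{v_g-\tilde v_g}\le C_1(2\eta+1/(1+\lambda))\,d_g\le\onorm{v_g}/8$.
  The last assertion follows from
  \begin{equation*}
    \Bigl\lVert\sum_gv_g\Bigr\rVert_\Omega\ge\sum_g\onorm{\tilde v_g}-\sum_g\onorm{v_g-\tilde v_g}\ge\frac34\sum_g\onorm{v_g}.
    \tag*{\qed}
  \end{equation*}
\end{proof}

From now on, $\Theta$ and $\sigma$ are those of Theorem~\ref{thm:proj}, applied with $n=2n_1$, with $\alpha/2$ in place of $\alpha$, and with the $\eta$ of Lemma~\ref{lem:traces}.
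We set $M_0\coloneqq16\lambda/(h\sigma)$.
These choices satisfy the bounds (a) or (b) of Theorem~\ref{thm:main}.

\subsection{Recovery of the Autocorrelation}

Let $Q\coloneqq\lceil N^2M/\varepsilon\rceil$.
A \emph{grid atom} is a measure $\gamma\delta_\tau$ with $\tau\in Q^{-1}\BZ^D\cap[-1,1]^D$, $\gamma\in Q^{-1}(\BZ+\I\BZ)$, and $0<\abs\gamma\le2N^2$.

\begin{algorithm}[Autocorrelation from Lines]
  \label{alg:auto}
  \newline
  \emph{Input:} $N$, $\Delta$, $\varepsilon$, and the data \eqref{eq:data}.
  \begin{enumerate}[nosep]
  \item Compute $Y$, and set $\rho'\coloneqq0$.
  \item List all measures with at most $n_1$ atoms that arise from $\rho'$ by the following two operations, each of which may be skipped:
    \begin{enumerate}[a),nosep]
    \item choose a grid atom $\gamma\delta_\tau$, delete all atoms at distance less than $\Delta/4$ from $\tau$, and insert $\gamma\delta_\tau$;
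    \item delete one atom.
    \end{enumerate}
  \item Replace $\rho'$ by a listed measure that minimizes $\onorm{Y-\cA\rho'}$.
  \item Carry out Steps 2 and 3 a total of $\lceil2n\ln(2N^2/\varepsilon)\rceil$ times.
  \end{enumerate}
  \emph{Output:} $\rho'$.
\end{algorithm}

All iterates belong to $\fM$.
There are $\cO(N^4Q^{D+2})$ grid atoms, so the running time is polynomial in $N$, $M$, and $1/\varepsilon$.

\begin{proposition}[Local Search]
  \label{prop:auto}
  If $\fT$ is $\Delta$-resolved, the output of Algorithm~\ref{alg:auto} satisfies $d(\rho,\rho')\le C_2\sqrt M\,\varepsilon$, where $C_2$ depends only on $D$.
\end{proposition}

\begin{proof}
  Round the locations and coefficients of $\rho$ to the grid, and drop atoms whose coefficient becomes zero.
  The resulting measure $\rho^\circ$ has $\Delta/2$-separated support and total variation at most $2N^2$.
  The estimate \eqref{eq:tail} with $\lambda=0$ holds for any two atoms and gives $\onorm{\cA\rho-\cA\rho^\circ}\le C_1N^2(1+M)/Q\le2C_1\varepsilon$.
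  By \eqref{eq:noise}, the function $e\coloneqq Y-\cA\rho^\circ$ therefore satisfies $\onorm e=\cO(\sqrt M\varepsilon)$.

  Let $\rho'$ be the current iterate, and apply Lemma~\ref{lem:traces} to $\rho^\circ$ and $\rho'$.
  We divide the groups into at most $n$ blocks $G$ such that each measure $\rho'+\sum_{g\in G}\rho_g$ is listed in Step~2.
  The open balls of radius $\Delta/4$ around the atoms of $\rho^\circ$ are disjoint.
  Each group lies in one of these balls or is a single atom of $\rho'$ outside all of them.
  We form one block from the groups in each ball, and one block from each outside atom.
  These blocks correspond to the operations a) and b), and they are admissible if $\rho'$ has fewer than $n_1$ atoms.
  Suppose that $\rho'$ has exactly $n_1$ atoms.
  A ball contains at most $2^D$ of them, so at least $N^2$ lie outside.
  We then merge each ball block with a different outside atom, and no block increases the number of atoms.

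  Put $\Sigma\coloneqq\sum_g\onorm{v_g}$.
  The residual $R\coloneqq Y-\cA\rho'$ can be written as
  \begin{equation*}
    R=\sum_gv_g+e=\sum_g\tilde v_g+e'
    \qquad\text{with}\qquad\onorm{e'}\le\onorm e+\Sigma/8.
  \end{equation*}
  On $\Omega_g$, we have $R=\tilde v_g+e'$.
  Subtracting $\tilde v_g$ only affects $\Omega_g$, and it lowers the norm by at least $\onorm{\tilde v_g}-2\onorm{e'1_{\Omega_g}}$.
  With \eqref{eq:traces}, every block thus satisfies
  \begin{equation*}
    \onorm R-\Bigl\lVert R-\sum_{g\in G}v_g\Bigr\rVert_\Omega
    \ge\sum_{g\in G}\Bigl(\frac34\onorm{v_g}-2\onorm{e'1_{\Omega_g}}\Bigr).
  \end{equation*}
  Since $\onorm R\le\Sigma+\onorm e$, the sum of the right-hand sides over all blocks is at least
  \begin{equation*}
    \tfrac34\Sigma-2\onorm{e'}\ge\tfrac12\Sigma-2\onorm e\ge\tfrac12\bigl(\onorm R-5\onorm e\bigr).
  \end{equation*}
  As long as $\onorm R-5\onorm e$ is positive, each iteration hence multiplies it by at most $1-1/(2n)$.
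  This quantity never increases, because $\rho'$ itself is listed, and initially it is at most $\onorm{\cA\rho^\circ}\le2N^2$.
  So the output satisfies $\onorm R\le5\onorm e+\varepsilon$.
  With \eqref{eq:noise}, we get $\onorm{\cA\rho-\cA\rho'}=\cO(\sqrt M\varepsilon)$, and Lemma~\ref{lem:traces}, applied to $\rho$ and $\rho'$, gives the claim.
  \qed
\end{proof}

Together with \eqref{eq:ball}, this proves Theorem~\ref{thm:main}(i).
The argument did not use that $\rho$ is an autocorrelation.
It applies equally to complex Fourier samples of any measure on $[-1,1]^D$ with $\Delta$-separated support whose number of atoms and total variation are at most $N^2$.

\begin{remark}[Necessary Number of Lines]
  Statement (i) requires more than $(D-1)\lfloor\log N\rfloor$ lines, by the classical cube construction \cite{MPS08,DWT25}.
  Given at most this many lines, split them into $\lfloor\log N\rfloor$ classes of at most $D-1$ lines, and choose short, non-zero vectors $u_i$ orthogonal to the $i$th class.
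  The convolution $\mu$ of the measures $\delta_0-\delta_{u_i}$ has at most $N$ atoms.
  The different intensities of $\mu$ and $\mu/2$ both vanish on all the lines.
\end{remark}

\subsection{Recovery of the Signal}

As in \cite{BP17}, we identify the sources one at a time from the largest difference that is not yet explained.

\begin{algorithm}[Signal from Autocorrelation]
  \label{alg:signal}
  \newline
  \emph{Input:} $\kappa$ and the output $\rho'$ of Algorithm~\ref{alg:auto}.
  \begin{enumerate}[nosep]
  \item Let $\fD$ be the set of locations $u$ whose coefficient $\gamma'(u)$ in $\rho'$ has modulus at least $\kappa^2/2$.
    For $v\in\BR^D$, write $[v]$ for the nearest element of $\fD$.
  \item Choose $\zeta\in\fD$ with maximal $\norm\zeta_2$, and start the list $\fT'$ with $0$ and $\zeta$.
  \item While some $u\in\fD$ is not of the form $[v-v']$ with $v,v'\in\fT'$:
    \begin{enumerate}[a),nosep]
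    \item take such a $u$ with maximal $\ip\zeta u$, and set $u^*\coloneqq[\zeta-u]$;
    \item interchange $u$ and $u^*$ if $\abs{\gamma'(u)}<\abs{\gamma'(u^*)}$, and then append $u$ to $\fT'$.
    \end{enumerate}
  \item With the last pair $u,u^*$, assign $c_1'\coloneqq\abs{\gamma'(\zeta)\,\gamma'(u)/\gamma'(u^*)}^{1/2}$ to the location $0$, and $\gamma'(v)/c_1'$ to every other $v\in\fT'$.
  \end{enumerate}
  \emph{Output:} $\fT'$ and the assigned coefficients $\fC'$.
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
  Put $\xi\coloneqq C_2\sqrt M\varepsilon$ and $\xi'\coloneqq\xi/(\kappa^2M)$.
  By the noise condition and $M\ge1/\Delta$, we have $\xi\le c\kappa^2$ and $\xi'\le c\Delta^2$, where $c=C_2/C$ is as small as we wish.

  By collision-freeness, the atom of $\rho$ at $T_j-T_k$ with $j\ne k$ has the coefficient $c_j\bar c_k$.
  All coefficients of $\rho$, including the one at zero, thus have modulus at least $\kappa^2$.
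  Since $d(\rho,\rho')\le\xi$, every atom of $\rho$ has a partner, whose coefficient is correct up to $\xi$ and whose location is correct up to $\xi'$.
  All other coefficients of $\rho'$ have modulus at most $\xi$.
  So $\fD$ consists exactly of the partners.
  We denote the partner of $T_j-T_k$ by $\tau_{jk}$.
  As $\xi'<\Delta/6$,
  \begin{equation}
    \label{eq:lookup}
    [v]=\tau_{jk}\qquad\text{whenever}\qquad\norm{v-(T_j-T_k)}\le2\xi'.
  \end{equation}

  The longest element $\zeta$ is not the partner of zero, and we number the sources so that $\zeta=\tau_{N1}$.
  The conjugated reflection interchanges the roles of the two sources that form this difference.
  Using the inevitable ambiguities, we may hence assume $T_1=0$ and $c_1\ge\abs{c_N}+\kappa$.
  The maximality of $\zeta$ gives $\norm{T_N-T_j}_2^2\le\norm{T_N-T_1}_2^2+\cO(\xi')$.
  Expanding the left-hand side, we find
  \begin{equation*}
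    2\ip{T_N-T_1}{T_j-T_1}\ge\norm{T_j-T_1}_2^2-\cO(\xi').
  \end{equation*}
  The same argument applies with $1$ and $N$ interchanged.
  For small $c$, it follows that
  \begin{equation}
    \label{eq:margin}
    \ip\zeta{T_j-T_1}\ge\Delta^2/3\quad(j\ne1),
    \qquad
    \ip\zeta{T_N-T_j}\ge\Delta^2/3\quad(j\ne N),
  \end{equation}
  and that $\ip\zeta{\tau_{jk}}$ differs from $\ip\zeta{T_j-T_k}$ by less than $\Delta^2/6$.

  We show by induction that $\fT'$ consists of $0$ and the points $\tau_{j1}$ with $j\in\mathcal K\setminus\{1\}$, for an index set $\mathcal K$ containing $1$ and $N$.
  This holds after Step~2.
  By \eqref{eq:lookup}, the candidates in Step~3 are the $\tau_{jk}$ with $j\ne k$ and $\{j,k\}\not\subset\mathcal K$.
  If $j\notin\mathcal K$ and $k\ne1$, then $\tau_{j1}$ is a candidate with a larger inner product by \eqref{eq:margin}.
  If $k\notin\mathcal K$ and $j\ne N$, the same is true of $\tau_{Nk}$.
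  So the maximizer is $\tau_{j1}$ or $\tau_{Nj}$ for some $j\notin\mathcal K$, and \eqref{eq:lookup} gives $\{u,u^*\}=\{\tau_{j1},\tau_{Nj}\}$.
  Because
  \begin{equation*}
    \abs{c_j\bar c_1}-\abs{c_N\bar c_j}\ge\kappa^2>2\xi,
  \end{equation*}
  the algorithm appends $\tau_{j1}$.
  This completes the induction.
  The loop ends after $N-2\ge1$ rounds, and all locations are correct up to $\xi'$.

  With exact coefficients, Step~4 returns $\abs{c_N\bar c_1\cdot c_j\bar c_1/(c_N\bar c_j)}^{1/2}=c_1$ and $c_j\bar c_1/c_1=c_j$.
  The coefficients actually used have relative errors of at most $\xi/\kappa^2\le c$.
  Since $\abs{c_j}\le1$, we obtain $\abs{c_j'-c_j}=\cO(\xi/\kappa^2)$ for all $j$.
  \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Sampling the Fourier intensity on a few lines can be made both stable and independent of the signal.
In fixed dimension, $(\log N)^{\cO(\log\log N)}$ explicit lines recover every $\Delta$-separated autocorrelation with polynomial bandwidth, running time, and noise amplification.
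For collision-free signals with separated moduli and small noise, they also recover the signal.

The guarantee is asymptotic.
Its constants are large, and Algorithm~\ref{alg:auto} searches a fine grid, so we make no claim about practical performance.
Moreover, the noise bound refers to the normalized intensity, which is demanding if $\hat\nu$ decays quickly.
We also have not determined the optimal number of lines.
Polylogarithmically many suffice with a slightly superpolynomial bandwidth, and it remains open whether they suffice with a polynomial one.

\end{document}
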